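# Independent Natural Extension for Infinite Sequences: Null Events without Countable Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the independent natural extension of an infinite sequence of finite-valued variables, using sets of desirable bounded Borel gambles. We impose epistemic independence and Walley's conglomerability for the partitions induced by groups of variables, but no continuity axiom. For non-degenerate marginals, the first Borel–Cantelli lemma for finitary events nevertheless holds in every independent product. For identical marginals, non-degeneracy holds as soon as each state has upper probability strictly between zero and one, and we then obtain a strong law and a pointwise ergodic theorem with lower probability one. For precise, positive marginals whose product measure has no atoms, the null events of the independent natural extension are exactly those of that measure. If the marginal masses are bounded away from zero, that measure is also the only precise prevision an independent product can induce. Yet the independent natural extension need not be precise: for fair coins, there are open events of arbitrarily small Lebesgue measure whose upper probability is one.

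## 1. Introduction

De Cooman and Miranda (2012) found the most conservative way to combine finitely many coherent sets of desirable gambles, on finite spaces, under an assessment of epistemic independence. They left the case of infinite sequences open. The main question in that case is whether the joint model says anything about the infinite future, for instance whether the relative frequencies of a fair coin converge.

Existing laws of large numbers either stay within a finite horizon or add an assumption about limits. De Cooman and Miranda (2008) take the first route. For the second, one can work with countably additive measures (Cozman, 2010), treat limits of supermartingales as available gains (Shafer & Vovk, 2001; De Cooman, De Bock, & Lopatatzidis, 2016), postulate continuity (T'Joens, De Bock, & De Cooman, 2021), or extend a finitely additive probability by regularity (Purves & Sudderth, 1976).

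These approaches condition on the past. Epistemic independence says more: it also makes *infinite* groups of variables irrelevant to one another. In Walley's (1991) theory, conditioning on such a group comes with a requirement of conglomerability. Miranda and Zaffalon (2015) showed that this requirement can rule out independent products of two variables on infinite spaces, and De Bock (2018) restored existence by dropping it. We keep it, for Borel gambles, and show that it supplies the almost sure laws by itself.

*First*, the independent natural extension of a sequence of finite-valued variables always exists, and it extends the finite one (Theorem 4).

*Second*, and this is our main result, every independent product of non-degenerate marginals satisfies the Borel–Cantelli lemma for finitary events (Theorem 7). The marginals may be imprecise and need not be identical. Suppose they are precise and positive, with a non-atomic product measure. Then *every* Borel event that holds almost surely for that measure has lower probability one (Theorem 8). For identical non-degenerate marginals we derive a pointwise ergodic theorem with a sharp bound (Theorem 10).

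*Third*, for precise marginals with at least two states and masses bounded away from zero, an independent product that is itself precise must induce the countably additive product measure (Theorem 12). No invariance is assumed, and no measurability of conditional previsions.

*Fourth*, our assumptions do not conceal a continuity axiom. For fair coins, the independent natural extension gives upper probability one to open events of arbitrarily small measure (Theorem 14). This separates our setting from that of Schervish, Seidenfeld, and Kadane (1984), who obtain countable additivity from conglomerability in *all* countable partitions.

The intuition is as follows. A finitely additive probability escapes an almost sure law by postponing a rare event beyond every finite horizon. Two independent groups of variables cannot both do this, because the time at which it happens in one group is a finite horizon for the other. A null event involves infinitely many rare events, and further variables can be used to distribute these over different groups. A single rare event, on the other hand, can be hidden from every attempt to split it.

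Several ingredients have precedents. The comparison of two waiting times in Lemma 5 parallels the splitting argument for Kolmogorov–Loveland randomness by Merkle, Miller, Nies, Reimann, and Stephan (2006). The decomposition into blocks in Theorem 7 adapts Bartoszyński's (1988) decomposition of null sets. Theorem 12 rests on a quantitative relative of Sierpiński's (1938) theorem that free ultrafilters are not measurable, which we prove with the Fourier method of linearity testing (Bellare, Coppersmith, Håstad, Kiwi, & Sudan, 1996).

Section 2 recalls the finite theory, and Section 3 constructs the infinite extension. Section 4 deals with null events, Section 5 with precise products, and Section 6 with the imprecision that remains. The examples in the Appendix explain the choice of assumptions.

## 2. Coherent Sets of Desirable Gambles and Finite Products

### 2.1 Basic Notation

Let $N=\{1,2,\dots\}$, and let each variable $X_n$, $n\in N$, take values in a finite set $\mathcal X_n$. For $I\subseteq N$, the set $\mathcal X_I:=\times_{n\in I}\mathcal X_n$ carries the product topology. *Events* are Borel sets and *gambles* are bounded Borel functions. We write $\mathcal G(\mathcal X_I)$ for the gambles on $\mathcal X_I$, and $f>0$ when $f\ge0$ and $f\ne0$.

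Gambles and events on $\mathcal X_I$ are identified with their cylindrical extensions to $\mathcal X_N$. This applies in particular to the *section* $f(x_I,\cdot)$ of a gamble $f$. A gamble or event is *finitary* if it depends on finitely many variables.

A set $\mathcal D$ of gambles is *coherent* if it contains all $f>0$, excludes $0$, and equals the set $\mathrm{posi}(\mathcal D)$ of its positive linear combinations. It induces the upper and lower previsions
$$\overline P(f):=\inf\{\mu\colon \mu-f\in\mathcal D\},\qquad \underline P(f):=-\overline P(-f).$$
The functional $\overline P$ is a *coherent upper prevision*: it is sublinear and $\overline P(f)\le\sup f$. It is therefore monotone, constant additive and continuous under uniform convergence. We write $\overline P(A)$ for $\overline P(\mathbb I_A)$, and call $A$ *null* if $\overline P(A)=0$. A model is *precise* if $\overline P=\underline P$.

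We are given coherent marginals $\mathcal D_n\subseteq\mathcal G(\mathcal X_n)$, with upper previsions $\overline P_n$. Let $K_n$ be the set of mass functions that give non-negative expectation to all of $\mathcal D_n$. We fix $p_n\in K_n$ for each $n$, and let $\lambda$ be the countably additive product of the $p_n$. Its marginal on $\mathcal X_J$ is $\lambda_J$, and $\Lambda_Jf$ is the gamble obtained from $f$ by integrating out $X_J$ with respect to $\lambda_J$. For precise marginals, the $p_n$ and $\lambda$ are uniquely determined.

### 2.2 Finitely Many Variables

For finite non-empty $F\subseteq N$, the independent natural extension is
$$\otimes_{n\in F}\mathcal D_n=\mathrm{posi}\{\mathbb I_{\{x_{F\setminus\{n\}}\}}g\colon n\in F,\ x_{F\setminus\{n\}}\in\mathcal X_{F\setminus\{n\}},\ g\in\mathcal D_n\}.\tag{1}$$
We use the following results of De Cooman and Miranda (2012).

* The set (1) is the smallest coherent independent set with marginals $\mathcal D_n$ (their Theorem 19).
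* Its marginal on $G\subseteq F$ is $\otimes_{n\in G}\mathcal D_n$ (their Proposition 17).
* If it contains $g$, and $h>0$ depends on variables disjoint from those of $g$, then it contains $hg$ (*factorisation*, their Proposition 14).
* For any finite subset of $\mathcal D_n$, some everywhere positive mass function gives all its members positive expectation (their Lemma 2).

The upper previsions of the sets (1) thus combine into one functional $\overline E$ on the finitary gambles. On $\mathcal G(\mathcal X_F)$ it is the upper envelope of the set $K_F$ of mass functions that give non-negative expectation to (1). A mass function $p$ belongs to $K_F$ exactly when every section $p(x_{F\setminus\{n\}},\cdot)$ is a non-negative multiple of an element of $K_n$. So the family of sets $K_F$ is closed under marginalisation and under products over disjoint index sets. For precise marginals, $\overline E$ coincides with $\lambda$.

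The next lemma is a known property of $\overline E$ (De Cooman, Miranda, & Zaffalon, 2011).

**Lemma 1.** *Let $h\ge0$ and $g$ be finitary gambles that depend on disjoint sets of variables. Then $\overline E(h[g-\overline E(g)])\le0$. If also $g\ge0$, then $\overline E(hg)=\overline E(h)\overline E(g)$.*

*Proof.* By factorisation, $h(\mu-g)$ is desirable or zero for all $\mu>\overline E(g)$. This gives the first claim, and hence '$\le$' in the second. For '$\ge$', take the product of two maximising mass functions. □

## 3. Independent Natural Extension of a Sequence

**Definition 1.** An *independent product* of the $\mathcal D_n$ is a coherent set $\mathcal D\subseteq\mathcal G(\mathcal X_N)$ with the following properties.

IP1. $\mathcal D\cap\mathcal G(\mathcal X_n)=\mathcal D_n$ for all $n\in N$.

IP2. For all disjoint $I,O\subseteq N$, all $x_I\in\mathcal X_I$ and all $f\in\mathcal G(\mathcal X_O)$: $f\in\mathcal D\Leftrightarrow\mathbb I_{\{x_I\}}f\in\mathcal D$.

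IP3. For all $I\subseteq N$ and $f\in\mathcal G(\mathcal X_N)$: if $\mathbb I_{\{x_I\}}f\in\mathcal D\cup\{0\}$ for all $x_I\in\mathcal X_I$, then $f+\delta\in\mathcal D$ for all $\delta>0$.

IP2 is the usual definition of epistemic independence. IP3 is weak conglomerability (Miranda, Zaffalon, & De Cooman, 2012) for the partitions induced by the $X_I$. It follows from coherence when $I$ is finite, so it does not change the finite theory. Without it, tail events remain vacuous (Section A.1). For non-degenerate marginals it can neither be strengthened to $\delta=0$ nor imposed on all bounded functions (Section A.2).

Our arguments about arbitrary independent products use only the following two inequalities.

**Lemma 2.** *Let $\overline P$ be induced by an independent product. Then $\overline P\le\overline E$ on finitary gambles, and for all $I\subseteq N$ and all gambles $f$,*
$$\overline P(f)\le\sup_{x_I\in\mathcal X_I}\overline P(f(x_I,\cdot)).\tag{2}$$

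*Proof.* By IP1 and IP2, the product includes all the sets (1). If $\mu$ exceeds the supremum in (2), then every $\mu-f(x_I,\cdot)$ is desirable. So is every $\mathbb I_{\{x_I\}}(\mu-f)$, by IP2, and IP3 gives $\overline P(f)\le\mu$. □

We shall construct all our independent products by means of a partial converse.

**Proposition 3.** *Let $\overline Q$ be a coherent upper prevision on $\mathcal G(\mathcal X_N)$ such that:*

Q1. *$\overline Q=\overline P_n$ on $\mathcal G(\mathcal X_n)$ for all $n$;*

Q2. *$\overline Q$ satisfies Eq. (2) for all $I$ and $f$;*

Q3. *$\overline Q(\Lambda_Jf)\le\overline Q(f)$ for all $J\subseteq N$ and all $f$.*

*Then $\overline Q$ is induced by some independent product.*

*Proof.* A *generator within* $O\subseteq N$ is a gamble $hg$ of the following form. There are disjoint $A,B\subseteq O$ with $h\in\mathcal G(\mathcal X_A)$, $h>0$ and $g\in\mathcal G(\mathcal X_B)$, and either $\underline Q(g)>0$, or $B=\{n\}$ and $g\in\mathcal D_n$. Let $\mathcal D^O$ be the set of finite non-empty sums of generators within $O$, and let $\mathcal D:=\mathcal D^N$. We claim that for disjoint $I$ and $O$,
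$$u\in\mathcal G(\mathcal X_I),\ u>0,\ f\in\mathcal G(\mathcal X_O),\ uf\in\mathcal D\quad\Rightarrow\quad f\in\mathcal D^O.\tag{3}$$

Write $uf=\sum_{j=1}^rh_jg_j$, with index sets $A_j,B_j$. These sets generate a finite partition of $N\setminus O$. For each of $u,h_1,\dots,h_r$, choose a point of $\mathcal X_N$ where it is positive. For each cell $C$, let $\nu_C$ be a finitely supported probability on $\mathcal X_C$ that charges the restrictions of all these points. If $C=\{n\}$, take $\nu_C$ everywhere positive, and such that it gives positive expectation to those $g_j$ that belong to $\mathcal D_n$.

Integrate out $X_{N\setminus O}$ with respect to the product $\nu$ of the measures $(1-\epsilon)\lambda_C+\epsilon\nu_C$, where $0<\epsilon<1$. No cell meets both $A_j$ and $B_j$, so
$$\nu(u)f=\sum_{j=1}^rh_j'g_j',$$
where $h_j'$ and $g_j'$ are the integrals of $h_j$ and $g_j$. By the choice of points, $\nu(u)>0$ and $h_j'>0$.

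If $g_j\in\mathcal D_n$, then $g_j'=g_j$ when $n\in O$, and $g_j'$ is a positive constant otherwise. If $\underline Q(g_j)>0$, then $g_j'$ converges uniformly to $\Lambda_{N\setminus O}g_j$ as $\epsilon\to0$, so $\underline Q(g_j')>0$ for small $\epsilon$, by Q3. For such $\epsilon$, all terms are generators within $O$. This proves (3).

The cone $\mathcal D$ contains all positive gambles. It excludes $0$ by (3) with $O=\emptyset$, because $\mathcal D^\emptyset$ consists of the positive constants. By Q1, $\mathcal D^{\{n\}}=\mathcal D_n$, so (3) gives IP1. It also gives IP2, because multiplying a generator within $O$ by $u$ produces a generator.

By Q2, every generator satisfies $\underline Q(hg)\ge0$. Hence $\underline Q(f)>0\Rightarrow f\in\mathcal D\Rightarrow\underline Q(f)\ge0$, so $\mathcal D$ induces $\overline Q$. Finally, under the premise of IP3, all sections $f(x_I,\cdot)$ lie in $\mathcal D\cup\{0\}$. Then $\underline Q(f)\ge0$ by Q2, and $f+\delta\in\mathcal D$. □

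Let $\mathcal K$ be the set of countably additive probabilities on $\mathcal X_N$ whose marginal on each finite $F$ belongs to $K_F$. Let $\overline G$ be its upper envelope. For precise marginals, $\overline G=\lambda$.

**Theorem 4 (Independent natural extension).** *There is a smallest independent product $\otimes_{n\in N}\mathcal D_n$. Its marginal on each finite $F$ is $\otimes_{n\in F}\mathcal D_n$, and its upper prevision $\overline E_N$ satisfies $\overline E_N\ge\overline G$. Moreover, $\overline G$ is itself induced by an independent product.*

*Proof.* The product of an element of $K_F$ with $\lambda_{N\setminus F}$ lies in $\mathcal K$. So $\overline G=\overline E$ on finitary gambles, which gives Q1. Replacing the variables $X_J$ by independent ones with law $\lambda_J$ maps $\mathcal K$ into itself, which gives Q3.

For Q2, fix $P\in\mathcal K$ and $I\subseteq N$, and let $g$ be a finitary gamble on $\mathcal X_{N\setminus I}$. By Lemma 1, $P(\mathbb I_B[g-\overline E(g)])\le0$ for all finitary events $B\subseteq\mathcal X_I$, and therefore for all Borel ones. So $P(g|X_I)\le\overline E(g)$ almost surely. Applying this to the countably many rational-valued $g$, we find that for almost all $x_I$, the product of $\lambda_I$ with the regular conditional law $P(\cdot|x_I)$ of $X_{N\setminus I}$ belongs to $\mathcal K$. Hence $P(f)\le\sup_{x_I}\overline G(f(x_I,\cdot))$.

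Proposition 3 now provides an independent product $\mathcal D$ that induces $\overline G$. Coherence and IP1–IP3 are preserved by non-empty intersections, so there is a smallest independent product, and it is included in $\mathcal D$. Its marginal on a finite $F$ includes $\otimes_{n\in F}\mathcal D_n$. By (3), that marginal is included in $\mathcal D^F$, and $\mathcal D^F\subseteq\otimes_{n\in F}\mathcal D_n$ by factorisation. □

## 4. Null Events

### 4.1 The Borel–Cantelli Lemma

**Definition 2.** The marginals are *non-degenerate* if:

ND1. $\overline P_n(\{x\})>0$ for all $n\in N$ and $x\in\mathcal X_n$;

ND2. there are $M\in N$ and $\eta\in(0,1)$ such that, for every $m$, there is a finite $G\subseteq\{m+1,m+2,\dots\}$ and a partition of $\mathcal X_G$ into at most $M$ events $H$, each with $\overline E(H)\le1-\eta$.

Identical marginals are non-degenerate as soon as every state has upper probability strictly between zero and one: take $G$ to be a singleton. Neither condition can be omitted from Theorem 7 below; see Sections A.3 and A.4.

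**Definition 3.** An event is *negligible* if it is included in $\limsup_kA_k$ for some finitary events $A_k$ with $\sum_k\overline E(A_k)<\infty$.

This notion refers only to the finite theory. A countable union of negligible events is negligible: delete initial terms until the $i$-th series has sum at most $2^{-i}$, and merge the sequences.

In the next two lemmas, $\overline P$ is induced by an arbitrary independent product.

**Lemma 5.** *Let $I$ and $O$ be disjoint. Let $U$ and $V$ be the unions of increasing sequences of events $U_t\subseteq\mathcal X_I$ and $V_t\subseteq\mathcal X_O$. Then*
$$\overline P(U\cap V)\le\sup_t\overline P(U_t)+\sup_t\overline P(V_t).$$

*Proof.* Let $\tau(x_I)$ and $\sigma(x_O)$ be the first $t$ with $x_I\in U_t$ and $x_O\in V_t$, respectively, or $\infty$ if there is none. Then
$$U\cap V\subseteq\{\tau\le\sigma<\infty\}\cup\{\sigma\le\tau<\infty\}.$$
The section of the first event at $x_O$ is empty or equal to $U_{\sigma(x_O)}$. By Eq. (2), this event has upper probability at most $\sup_t\overline P(U_t)$. The second event is treated in the same way. □

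**Lemma 6.** *Let $F_1,G_1,F_2,G_2,\dots$ be pairwise disjoint finite index sets, where each $G_j$ carries a partition as in ND2. If the events $B_j\subseteq\mathcal X_{F_j}$ satisfy $\sum_j\overline E(B_j)<\infty$, then $\limsup_jB_j$ is null.*

*Proof.* Fix $\epsilon>0$. After deleting finitely many terms, we may assume that $\sum_j\overline E(B_j)\le\epsilon$. Let $F:=\bigcup_jF_j$ and $G:=\bigcup_jG_j$. Number the cells of each partition, and define the *colour* of $j$ to be the number of the cell containing $x_{G_j}$. Let $W$ be the event that $B_j$ and $B_{j'}$ occur for some $j$ and $j'$ of different colours.

Fix $x_G$, and with it the colours. Let $U^c$ be the union of the $B_j$ of colour $c$, and let $\epsilon_c$ be the sum of their upper probabilities under $\overline E$. The events $U^c$ depend on disjoint sets of variables, and the section of $W$ is $\bigcup_{c<c'}U^c\cap U^{c'}$. By Lemma 5, its upper probability is at most $\sum_{c<c'}(\epsilon_c+\epsilon_{c'})\le M\epsilon$. So $\overline P(W)\le M\epsilon$, by Eq. (2).

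Next fix $x_F$, and consider the section of $(\limsup_jB_j)\setminus W$. It is empty unless $T:=\{j\colon x_{F_j}\in B_j\}$ is infinite. In that case it is the event that all elements of $T$ have the same colour. For every $r$, this is included in the finitary event that the first $r$ elements of $T$ have the same colour, whose upper probability is at most $M(1-\eta)^r$ by Lemmas 1 and 2. So all these sections are null, and Eq. (2) shows that $(\limsup_jB_j)\setminus W$ is null.

Hence $\overline P(\limsup_jB_j)\le M\epsilon$, and $\epsilon$ was arbitrary. □

**Theorem 7 (Borel–Cantelli).** *If the marginals are non-degenerate, then every negligible event is null in every independent product, and in particular in the independent natural extension.*

*Proof.* For a finitary event $A$, let $A^{(m)}\supseteq A$ be the set of sequences that can be moved into $A$ by changing their first $m$ coordinates. It is the union of the sections $A_w$, $w\in\mathcal X_{\{1,\dots,m\}}$. Lemma 1 gives $\overline E(A)\ge\overline E(\{w\})\overline E(A_w)$. By ND1 and Lemma 1, $\overline E(\{w\})>0$. Therefore
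$$\overline E(A^{(m)})\le C_m\overline E(A),\qquad\text{where } C_m:=\sum_w\frac1{\overline E(\{w\})}.$$

Now let the $A_k$ be finitary, with $\sum_k\overline E(A_k)<\infty$. We construct strictly increasing sequences $m_j$ and $k_j$, starting from $m_1:=1$. Given $m_j$, choose $k_j$ such that
$$C_{m_j}\sum_{k\ge k_j}\overline E(A_k)\le2^{-j}.$$
Then choose $m_{j+1}$ so large that all $A_k$ with $k<k_j$ depend on the first $m_{j+1}$ variables only, and that the interval $(m_j,m_{j+1}]$ includes a set as in ND2. Put
$$B_j:=\bigcup_{k_j\le k<k_{j+1}}A_k^{(m_j)}.$$
This event depends only on the variables in $F_j:=(m_j,m_{j+2}]$. Moreover $\overline E(B_j)\le2^{-j}$, and $\limsup_kA_k\subseteq\limsup_jB_j$.

Choose $G_j\subseteq(m_{j+2},m_{j+3}]$ as in ND2. When $j$ runs through one residue class modulo three, the sets $F_j$ and $G_j$ are pairwise disjoint. By Lemma 6, $\limsup_jB_j$ is a union of three null events. □

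### 4.2 Precise Marginals and the Strong Product

For precise marginals, Theorem 7 identifies the null events completely.

**Theorem 8.** *Suppose that each $\mathcal X_n$ has at least two elements, and that each marginal is precise, with an everywhere positive mass function $p_n$. Then the following are equivalent:*

(i) *the product measure $\lambda$ has no atoms;*

(ii) *for all events $A$: $\overline E_N(A)=0\Leftrightarrow\lambda(A)=0$.*

*In that case, every $\lambda$-null event is null in every independent product.*

*Proof.* Assume (i). Then $\prod_{n>m}\max p_n=0$ for every $m$. So there is an interval $G$ beyond $m$ on which all configurations have mass at most $1/3$. Some event in $\mathcal X_G$ then has probability in $[1/3,2/3]$, and the marginals are non-degenerate.

If $\lambda(A)=0$, cover $A$ by an open set of measure at most $2^{-i}$ for each $i\in N$. Write each of these sets as a disjoint union of finitary events, and list all those events in one sequence. This shows that $A$ is negligible, so Theorem 7 applies. The converse implication in (ii) follows from $\overline E_N\ge\lambda$.

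If (i) fails, Section A.3 exhibits a $\lambda$-null event with upper probability one. □

Under (i), then, all the classical almost sure theorems about $\lambda$ hold with lower probability one. This covers the law of the iterated logarithm and the convergence of martingales, with their usual hypotheses, and the zero–one law for Borel tail events. The same is true for every finitely additive probability dominated by $\overline E_N$.

As in the finite theory, define the *strong product* as the intersection of the sets $\otimes_{n\in N}\mathcal M_n$, where each $\mathcal M_n$ ranges over the maximal coherent supersets of $\mathcal D_n$.

**Corollary 9.** *Suppose that the marginals are identical, with at least two states, all of positive lower probability. Then an event is null in the strong product if and only if it is null for every product measure with factors in the $K_n$.*

*Proof.* The sets $\mathcal M_n$ are precise, and they induce exactly the elements of $K_n$ (De Cooman & Miranda, 2012, Section 2.6 and the proof of Theorem 28). All the resulting product measures have positive factors and no atoms. The upper prevision of an intersection is the supremum of the upper previsions, so the result follows from Theorem 8. □

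### 4.3 The Strong Law and the Ergodic Theorem

Suppose that the marginals are identical, and let $\theta$ be the left shift. For a finitary gamble $f$, put $S_n:=\sum_{k=0}^{n-1}f\circ\theta^k$. The sequence $\overline E(S_n)$ is subadditive, so
$$\gamma(f):=\lim_n\frac{\overline E(S_n)}n=\inf_n\frac{\overline E(S_n)}n$$
exists. When $f$ depends on $X_1$ alone, $\gamma(f)=\overline P_1(f)$.

**Theorem 10.** *Suppose that the marginals are identical and non-degenerate, and let $f$ be finitary. In every independent product, the event*
$$-\gamma(-f)\le\liminf_n\frac{S_n}n\le\limsup_n\frac{S_n}n\le\gamma(f)$$
*has lower probability one. The bound is sharp: $\overline E_N(\limsup_nS_n/n)=\gamma(f)$.*

*Proof.* It suffices to treat the upper bound. We may assume that $0\le f\le1$ and that $f$ depends on the first $r$ variables. Write $\gamma:=\gamma(f)$ and fix $\epsilon>0$. Choose $m$ such that $Y:=S_m+r$ satisfies $\overline E(Y)\le\ell(\gamma+\epsilon)$, where $\ell:=m+r$. For sufficiently small $t>0$,
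$$\overline E(e^{tY})\le1+t\overline E(Y)+O(t^2)\le e^{t\ell(\gamma+2\epsilon)}.$$
The gambles $Y\circ\theta^{i\ell}$, $i\ge0$, depend on disjoint sets of variables, and $S_n$ is at most the sum of the first $\lceil n/\ell\rceil$ of them. By Lemma 1 and Markov's inequality,
$$\overline E\big(\{S_n\ge n(\gamma+3\epsilon)\}\big)\le Ce^{-t\epsilon n}$$
for some constant $C$. So $\{\limsup_nS_n/n>\gamma+3\epsilon\}$ is negligible. The union of these events over rational $\epsilon>0$ is negligible too, and Theorem 7 makes it null. It follows that $\overline E_N(\limsup_nS_n/n)\le\gamma$.

Conversely, for any $m$, take a mass function in $K_{\{1,\dots,m+r\}}$ that attains $\overline E(S_m)\ge m\gamma$. Repeating it independently on consecutive blocks gives an element of $\mathcal K$. For this measure, the classical strong law yields $\liminf_nS_n/n\ge m\gamma/(m+r)$ almost surely. Use $\overline E_N\ge\overline G$ and let $m\to\infty$. □

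## 5. Precise Independent Products

We now ask which independent products are precise. We need a lemma about random subsets of a countable set $O$. A *uniform* subset contains each element independently with probability $1/2$, and $\triangle$ denotes symmetric difference.

**Lemma 11.** *For all $b,c\in(0,1]$ there are an odd $k\ge3$ and a $\kappa>0$ with the following property. Let $h\colon2^O\to[0,1]$ be measurable, with mean at least $b$, and suppose that $h(I\setminus\{i\})\ge c\,h(I)$ for all $I$ and $i$. If $I_1,\dots,I_{k-1}$ are independent uniform subsets and $I_k:=I_1\triangle\cdots\triangle I_{k-1}$, then*
$$\mathbb E\prod_{j=1}^kh(I_j)\ge\kappa.$$

*Proof.* For finite $S\subseteq O$, let $\hat h(S):=\mathbb E[h(I)(-1)^{|I\cap S|}]$, and let $m:=\hat h(\emptyset)\ge b$. The expectation to be bounded is the $k$-fold convolution of $h$ evaluated at $\emptyset$, so it equals $\sum_S\hat h(S)^k$.

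Fix $S\ne\emptyset$ and let $e:=\mathbb E[h(I);\ |I\cap S|\text{ even}]$, so that $\hat h(S)=2e-m$. Removing an element $i\in S$ from $I$ changes the parity of $|I\cap S|$. Hence $c\,\mathbb E[h(I);\ |I\cap S|\text{ odd},\ i\in I]\le e$. Averaging over $i\in S$ gives
$$c\,\mathbb E\Big[h(I)\frac{|I\cap S|}{|S|};\ |I\cap S|\text{ odd}\Big]\le e.$$
The probability that $0<|I\cap S|/|S|<m/8$ is zero if $|S|\le8/m$. Otherwise it is at most $4/|S|<m/2$, by Chebyshev's inequality. So $c(m/8)(m/2-e)\le e$, whence $e\ge cm^2/18$. This shows that
$$\hat h(S)\ge-m\rho,\qquad\text{where }\rho:=1-cb/9.$$
By Parseval's identity, $\sum_S\hat h(S)^2\le m$. For odd $k$ we therefore find
$$\sum_S\hat h(S)^k\ge m^k-(m\rho)^{k-2}m=m^{k-1}(m-\rho^{k-2}).$$
Choose $k$ with $\rho^{k-2}\le b/2$, and take $\kappa:=b^k/2$. □

**Theorem 12.** *Suppose that each $\mathcal X_n$ has at least two elements, and that the marginals are precise, with $p_n(x)\ge c>0$ for all $n$ and $x$. Let $\overline P$ be induced by an independent product. Then the following are equivalent:*

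(i) *$\overline P$ is precise;*

(ii) *$\overline P(A\cap B)=\overline P(A)\overline P(B)$ for all events $A$ and $B$ that depend on disjoint sets of variables;*

(iii) *$\overline P=\lambda$ on $\mathcal G(\mathcal X_N)$.*

*Proof.* Clearly (iii) implies (i). To get (ii) from (i), apply Eq. (2) to $\pm\mathbb I_A[\mathbb I_B-\overline P(B)]$ and use linearity.

Now assume (ii). Call $I\subseteq N$ *tame* if $\overline P=\lambda$ on $\mathcal G(\mathcal X_I)$, and suppose *ex absurdo* that $N$ is not tame. Recall that $\overline P=\lambda$ on finitary gambles, by Lemma 2.

*Step 1: if $I$ is not tame, there is an $a>0$ such that for every $\epsilon>0$ some open $U\subseteq\mathcal X_I$ satisfies $\lambda(U)\le\epsilon$ and $\overline P(U)\ge a$.*

Suppose that $\overline P\le\lambda$ on all open subsets of $\mathcal X_I$. Outer regularity extends this inequality to all events in $\mathcal X_I$. Sublinearity and uniform approximation extend it to all gambles on $\mathcal X_I$, which forces equality. So there is an open $V\subseteq\mathcal X_I$ with $a:=\overline P(V)-\lambda(V)>0$. Take $U:=V\setminus V'$, where $V'\subseteq V$ is a finitary event in $\mathcal X_I$ with $\lambda(V')\ge\lambda(V)-\epsilon$.

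*Step 2: of two disjoint sets, at least one is tame.*

Otherwise Step 1 gives constants $a,a'>0$ and open events $U,U'$ on disjoint sets of variables, each of measure at most $\epsilon$. Both are increasing unions of finitary events. By (ii) and Lemma 5, $aa'\le\overline P(U\cap U')\le2\epsilon$, which is false for small $\epsilon$.

*Step 3: the sets that are not tame form an ultrafilter.*

If $J$ is tame, then Eq. (2) with $I=N\setminus J$ gives
$$\overline P(\pm[f-\Lambda_Jf])\le0,\quad\text{and therefore}\quad\overline P(f)=\overline P(\Lambda_Jf),\tag{4}$$
for every gamble $f$. So the union of two disjoint tame sets is tame. Subsets of tame sets are tame, so the tame sets form a proper ideal, which is maximal by Step 2. In particular, the symmetric difference of an even number of non-tame sets is tame.

*Step 4: the contradiction.*

By Step 2 there is an infinite tame set $G$, namely the even or the odd indices. Its complement $O$ is not tame. Take $a$ from Step 1 for $O$, and take $k$ and $\kappa$ from Lemma 11 with $b:=a/4$. Choose $\epsilon>0$ with $\sqrt\epsilon<\min\{a,\kappa\}/2$, and a corresponding open $U\subseteq\mathcal X_O$. For $I\subseteq O$ and $x\in\mathcal X_O$, define
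$$h(I,x):=(\Lambda_{O\setminus I}\mathbb I_U)(x).$$
This function is jointly Borel, as an increasing limit of continuous functions. Since $p_i\ge c$, it satisfies $h(I\setminus\{i\},x)\ge c\,h(I,x)$.

The measure $\lambda_G$ has no atoms. So there are Borel maps $s\mapsto I_j(s)\subseteq O$, $j<k$, on $\mathcal X_G$ that are independent uniform subsets under $\lambda_G$. Let $I_k(s)$ be their symmetric difference, and consider the gamble
$$\Phi(s,x):=\mathbb I_U(x)-h(I_1(s),x)-h(O\setminus I_1(s),x)+\frac1{\sqrt\epsilon}\prod_{j=1}^kh(I_j(s),x).$$

Fix $s$. One of $I_1(s)$ and $O\setminus I_1(s)$ is tame, so by Eq. (4) the first three terms together have upper prevision at most zero. Since $k$ is odd, Step 3 shows that some $I_j(s)$ is tame. The product is then at most $h(I_j(s),\cdot)$, whose upper prevision is $\lambda(U)\le\epsilon$. Hence $\overline P(\Phi(s,\cdot))\le\sqrt\epsilon$ for all $s$, and Eqs. (2) and (4) give
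$$\overline P(\Lambda_G\Phi)=\overline P(\Phi)\le\sqrt\epsilon<a/2.$$

On the other hand, let $m(x)$ be the mean of $h(\cdot,x)$. If $m(x)<a/4$, then $(\Lambda_G\Phi)(x)\ge\mathbb I_U(x)-a/2$. If $m(x)\ge a/4$, then Lemma 11 gives $(\Lambda_G\Phi)(x)\ge\mathbb I_U(x)-2+\kappa/\sqrt\epsilon\ge\mathbb I_U(x)$. So $\overline P(\Lambda_G\Phi)\ge\overline P(U)-a/2\ge a/2$, a contradiction. □

By Theorem 4, an independent product satisfying these conditions exists.

## 6. The Independent Natural Extension Need Not Be Precise

Theorems 8 and 12 suggest that $\overline E_N$ might simply equal $\lambda$ for precise marginals. We show that this fails for fair coins. Throughout this section, $\mathcal X_n=\{0,1\}$, and the $\mathcal D_n$ are arbitrary coherent sets, possibly maximal, that induce the uniform prevision.

We need a rare event with witnesses that a given group of variables will almost always either reveal completely or leave largely hidden. A *pattern* in a finite index set $B$ is a pair $(S,a)$ with $S\subseteq B$ and $a\in\mathcal X_S$. A configuration *matches* it if it equals $a$ on $S$.

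Given a set $\Omega$ of patterns and numbers $\delta,t>0$, we define two gambles on $\mathcal X_O$, for $O'\subseteq O\subseteq B$ and $y\in\mathcal X_{B\setminus O}$:
$$L_{O,y}(x_O):=\frac1\delta\,\#\{(S,a)\in\Omega\colon |S\cap O|>t\text{ and }(y,x_O)\text{ matches }(S,a)\},$$
and $W_{O,O',y}(x_O)$, the part of this count that comes from patterns with $0<|S\cap O'|\le t$. When $O=B$ we write $L_B$.

**Lemma 13.** *Let $\delta\in(0,1)$ and $\epsilon\in(0,1/2]$. If $|B|$ is large enough, then $t$ and $\Omega$ can be chosen such that, for all $O'\subseteq O\subseteq B$ and all $y$,*
$$\lambda(L_{O,y})\le2,\qquad\lambda(W_{O,O',y})\le\epsilon,\qquad\lambda(L_B)\ge\tfrac12.$$

*Proof.* Let $m:=|B|$, $t:=2\log_2m$, $r:=\lceil4/\epsilon\rceil$ and $R:=m^{1/(r+1)}$. Take $m$ so large that $\sqrt R\ge\max\{2t,16/\epsilon\}$. Define a distribution $\pi$ on the subsets $S$ of $B$ as follows: draw $j$ uniformly from $\{1,\dots,r\}$, and then include each index independently with probability $R^{-j}$.

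Fix $O'\subseteq B$. Given $j$, the number $|S\cap O'|$ is binomial with mean $u_j=|O'|R^{-j}$. At most one $u_j$ lies strictly between $1/\sqrt R$ and $\sqrt R$. If $u_j\le1/\sqrt R$, then $S\cap O'\ne\emptyset$ has probability at most $1/\sqrt R$. If $u_j\ge\sqrt R$, then $|S\cap O'|\le t$ has probability at most $4/\sqrt R$, by Chebyshev's inequality. Hence
$$\pi(0<|S\cap O'|\le t)\le\frac1r+\frac4{\sqrt R}\le\frac\epsilon2.$$
For $O'=B$ all means are at least $R$, so also $\pi(|S|>t)\ge3/4$.

Now put each pattern $(S,a)$ in $\Omega$ independently, with probability $\delta\pi(S)$. Each of the numbers $\lambda(L_{O,y})$ and $\lambda(W_{O,O',y})$ is a sum of independent terms. A selected pattern that is counted and agrees with $y$ contributes $2^{-|S\cap O|}/\delta\le1/(\delta m^2)$. For each $S$, exactly $2^{|S\cap O|}$ patterns agree with $y$. The mean of the sum is therefore the $\pi$-probability of the sets $S$ that are counted. This is at most $1$ for $L_{O,y}$, at most $\epsilon/2$ for $W_{O,O',y}$, and at least $3/4$ for $L_B$.

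Each sum has variance at most $1/(\delta m^2)$. By Bernstein's inequality, it deviates from its mean by more than $\epsilon/2$ with probability at most $2\exp(-\epsilon^2\delta m^2/9)$. There are at most $2\cdot4^m$ sums. For large $m$, some choice of $\Omega$ therefore avoids all these deviations. □

**Theorem 14.** *For fair coins and any $\alpha\in(0,1)$, there is an open event $U$ such that*
$$\underline E_N(U)=\lambda(U)\le\alpha\qquad\text{and}\qquad\overline E_N(U)=1.$$

*Proof.* Apply Lemma 13 on pairwise disjoint blocks $B_k$, $k\in N$, with $\delta_k:=\alpha2^{-k-1}$ and $\epsilon_k:=2^{-k}$. Let $\mathcal L_k$ be the finite set of all the gambles $L_{O,y}$ for block $k$. It contains $0$, obtained for $O=\emptyset$. The event $U:=\bigcup_k\{L_{B_k}>0\}$ is open. Since $L_{B_k}\ge1/\delta_k$ wherever it is non-zero, $\lambda(U)\le\sum_k2\delta_k=\alpha$. Approximation from within by finitary events, together with $\overline E_N\ge\lambda$, gives $\underline E_N(U)=\lambda(U)$.

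Define
$$T_k(f):=\max_{L\in\mathcal L_k}\lambda(Lf),\qquad\mathcal C:=\{f\colon\lambda(f)\le0\text{ and }T_k(f)\to0\}.$$
The functionals $T_k$ are non-negative, monotone and sublinear, and $T_k(f)\le2\sup|f|$. So $\mathcal C$ is a uniformly closed convex cone that contains every gamble lying below one of its elements. It follows that
$$\overline Q(f):=\inf\{\mu\colon f-\mu\in\mathcal C\}$$
is a coherent upper prevision, that $\overline Q\ge\lambda$, and that $\overline Q(f)\le0$ if and only if $f\in\mathcal C$. We verify Q1–Q3.

A finitary gamble is independent under $\lambda$ of all but finitely many blocks. So $\overline Q=\lambda$ on finitary gambles, which gives Q1.

For the other two conditions, fix $I\subseteq N$ and $L=L_{O,y}\in\mathcal L_k$, and put $O':=O\setminus I$. Split the patterns counted by $L$ according to whether $|S\cap O'|$ exceeds the threshold $t$ of block $k$, is zero, or lies in between. This gives
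$$L=L'+L''+W,$$
with non-negative terms. Every section $L'(x_I,\cdot)$ belongs to $\mathcal L_k$, since it equals $L_{O',y'}$ with $y'=(y,x_{O\cap I})$. The gamble $L''$ depends only on $X_I$. Finally, $\lambda(W)\le\epsilon_k$.

For Q2, suppose that $f(x_I,\cdot)\in\mathcal C$ for all $x_I$. By Fubini's theorem, $\lambda(f)\le0$ and $\lambda(L''f)\le0$. Hence
$$T_k(f)\le\int T_k(f(x_I,\cdot))\,d\lambda_I(x_I)+\epsilon_k\sup|f|.$$
The integrands are Borel and uniformly bounded, and they tend to zero pointwise. By dominated convergence, $f\in\mathcal C$. Subtracting constants yields Q2.

For Q3, suppose that $f\in\mathcal C$. Then
$$\lambda(L'\Lambda_If)=\int\lambda\big(L'(x_I,\cdot)f\big)\,d\lambda_I(x_I)\le T_k(f)\quad\text{and}\quad\lambda(L''\Lambda_If)=\lambda(L'')\lambda(f)\le0.$$
So $T_k(\Lambda_If)\le T_k(f)+\epsilon_k\sup|f|$, and $\Lambda_If\in\mathcal C$. This yields Q3.

By Proposition 3, $\overline Q$ is induced by an independent product, so $\overline E_N\ge\overline Q$. For $\mu<1$ and every $k$,
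$$T_k(\mathbb I_U-\mu)\ge(1-\mu)\lambda(L_{B_k})\ge\frac{1-\mu}2.$$
Hence $\mathbb I_U-\mu\notin\mathcal C$, and $\overline Q(U)=1$. □

By Theorem 12, the independent natural extension of fair coins therefore violates the product rule, although each of its finite marginals satisfies it (Lemma 1).

## 7. Conclusions

For Borel gambles, epistemic independence and weak conglomerability determine a most conservative joint model for any sequence of finite-valued variables. For non-degenerate marginals, this model satisfies the Borel–Cantelli lemma, so strong laws need no separate continuity axiom. For fair coins, it has exactly the null events of Lebesgue measure, and Lebesgue measure is the only precise prevision of an independent product. Even so, it is imprecise on some open events.

Some questions remain. For imprecise non-degenerate marginals, the null events of the independent natural extension include the negligible events, and are included among those that are null for all of $\mathcal K$. We have not located them more precisely. We have not determined how far the uniform lower bound on the masses in Theorem 12 can be relaxed. It would also be interesting to know whether conditional irrelevance between infinite subtrees has similar consequences for unbounded credal trees.

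## Appendix A. Examples

### A.1 Without Conglomerability, Tail Events Are Vacuous

In the proof of Proposition 3, keep only the generators $hg$ for which $g$ is a positive constant or belongs to some $\mathcal D_n$. The same proof shows that the resulting set $\mathcal D^0$ is coherent and satisfies IP1 and IP2.

Let $A$ be an event that is invariant under changes of finitely many coordinates, and let $z\in A$. A representation of $f\in\mathcal D^0$ involves the marginals $\mathcal D_n$ only for $n$ in some finite non-empty set $F$. By factorisation, $f(z_{N\setminus F},\cdot)$ lies in $\otimes_{n\in F}\mathcal D_n\cup\{0\}$. So $f$ is non-negative somewhere on $A$, and $\mu-\mathbb I_A\notin\mathcal D^0$ for $\mu<1$. Every non-empty tail event thus has upper probability one. For fair coins, this includes the failure of the strong law.

### A.2 Conglomerability Cannot Be Strengthened

We use the well-known box riddle; see Glazer (2023), and Pruss (2013) for its connection with conglomerability. Assume ND2. By Lemma 1, there are pairwise disjoint finite sets $F^i_t$, with $i\in\{1,2\}$ and $t\in N$, on which every configuration has upper probability at most $1/4$ under $\overline E$. Let $I_i:=\bigcup_tF^i_t$.

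Suppose first that Definition 1 is satisfied with *all* bounded functions as gambles. On each $\mathcal X_{I_i}$, choose a representative for every class of sequences that differ in finitely many places. Let $d_i$ be the least $t$ such that $x_{I_i}$ agrees with its representative on all $F^i_s$, $s\ge t$. For $\{i,j\}=\{1,2\}$, let $A_i$ be the set of $x$ for which $x_{I_i}$ agrees with its representative on $F^i_{d_j}$, and put $f_i:=1/3-\mathbb I_{A_i}$.

Fixing $x_{I_j}$ determines $d_j$. Fixing all remaining coordinates outside $F^i_{d_j}$ then determines the representative of $x_{I_i}$. Two applications of Eq. (2) give $\underline P(f_i)\ge1/12$. But $A_i$ occurs whenever $d_i\le d_j$, so $f_1+f_2\le-1/3$. This contradicts coherence.

Next, return to Borel gambles, but strengthen the conclusion of IP3 to $f\in\mathcal D\cup\{0\}$. Fix $z\in\mathcal X_N$, and let $Z$ be the countable set of its finite modifications. On $Z$, define the $f_i$ using the restrictions of $z$ as representatives. The functions $\mathbb I_Zf_i$ are Borel, and the same two steps show that they lie in $\mathcal D\cup\{0\}$. Their sum is non-positive and non-zero, which again contradicts coherence.

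### A.3 Product Measures with Atoms

In the setting of Theorem 8, suppose that $\lambda$ has an atom $z$. Then $\sum_n(1-p_n(z_n))<\infty$, so $\lambda$ is concentrated on the countable set $Z$ of finite modifications of $z$. Choose $y_n\ne z_n$ for all $n$, and a free ultrafilter $\mathcal U$ on $N$, directed by reverse inclusion. Define
$$\overline Q(f):=\max\Big\{\lambda(f),\ \limsup_{J\in\mathcal U}\lambda(f(y_J,\cdot))\Big\}.$$
This coherent upper prevision equals $\lambda$ on finitary gambles.

For Q2, suppose that all sections of $f$ at values of $X_I$ have non-positive upper prevision. Then $\lambda(f)\le0$. If $I\in\mathcal U$, then eventually $J\subseteq I$, and $\lambda(f(y_J,\cdot))$ is an average of the non-positive numbers $\lambda(f(x_I,\cdot))$. If $I\notin\mathcal U$, then eventually $J\cap I=\emptyset$, and
$$\lambda(f(y_J,\cdot))=\sum_{x_I}\lambda_I(\{x_I\})\,\lambda(f(x_I,y_J,\cdot)).$$
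This countable sum converges uniformly in $J$, so its limit superior is non-positive.

For Q3, the limit superior for $\Lambda_If$ equals $\lambda(f)$ if $I\in\mathcal U$, and equals that for $f$ otherwise. So Proposition 3 applies. The complement of $Z$ is $\lambda$-null and negligible, but its upper probability under $\overline Q$, and hence under $\overline E_N$, is one.

### A.4 States of Probability Zero

Let every marginal be precise, with masses $(1/2,1/2,0)$ on $\{0,1,2\}$, so that ND2 holds. Write $f^n$ for the gamble $f$ with its $n$-th argument fixed at $2$, and define
$$\overline Q(f):=\max\{\lambda(f),\ \limsup_n\lambda(f^n)\}.$$
Q1 is clear. Q2 follows by averaging for $n\in I$, and from Fatou's lemma for $n\notin I$. Q3 holds because $\lambda((\Lambda_Jf)^n)$ is either $\lambda(f)$ or $\lambda(f^n)$. The event that some $X_n$ equals $2$ is negligible, but by Proposition 3 its upper probability under $\overline E_N$ is one.
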